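# Limiting distributions of k-step sign and rank shape estimators with inconsistent starting values and growing dimension

Claude

*Autonomous unpublished manuscript*

**Abstract**

Taskinen, Sirkiä and Oja (2010) proved the asymptotic normality of the $k$-step spatial sign and rank shape estimators when $k$ and the dimension $p$ are fixed and the initial estimator is already $\sqrt n$-consistent and asymptotically normal. We extend the result in all three respects, for samples from any elliptical density. If $n$ exceeds an absolute constant times $p$, then with exponentially high probability both iterations converge to a unique fixed point from every starting value. From any start chosen independently of the data, $C\log n$ steps give a normal approximation for linear functionals with error $C\sqrt{p/n}$, whatever the true shape. When $p\to\infty$ and $p/n$ stays below a small constant, normality holds with a corrected variance, and the classical variance can fail unless $p/n\to0$. For a fixed distribution and a start that converges to a wrong shape, the centered limit holds if and only if $k-\log n/\{2\log(1+p/2)\}\to\infty$.

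*Key words:* Affine equivariance, fixed-point iteration, high dimension, spatial rank, spatial sign

## 1. Introduction and some notations

Throughout, $x_1,\dots,x_n$ are independent $p$-vectors, $p\ge2$, with the elliptical density
$$f(x)=|\Sigma|^{-1/2}g[(x-\mu)^T\Sigma^{-1}(x-\mu)].\tag{1}$$
No moment or smoothness condition is placed on $g$. We write $z_i=\Sigma^{-1/2}(x_i-\mu)=r_iu_i$. The direction $u_i$ is uniform on the unit sphere and independent of the radius $r_i$.

For a symmetric matrix $A$, let $\|A\|$ and $\|A\|_F$ be the spectral and Frobenius norms, and let $A^\circ=A-\mathrm{Tr}(A)I/p$. If $A$ is positive definite, $\kappa(A)$ is its condition number and $\langle A\rangle=pA/\mathrm{Tr}(A)$. The parameter of interest is the shape matrix $\langle\Sigma\rangle$. The letters $c$ and $C$ denote positive absolute constants, which may change from line to line.

Tyler (1987) estimated the shape from the spatial signs of centered observations. Dümbgen (1998) avoided the centering by taking pairwise differences, and Oja and Randles (2004) used spatial ranks; see also Sirkiä et al. (2009). These estimates are computed by iteration. Since no convergence proof was available for the rank iteration, Taskinen et al. (2010) stopped both algorithms after $k$ steps. Their Theorem 4 gives the limiting normal distribution for fixed $k$ and $p$, provided that the initial estimator is $\sqrt n$-consistent and asymptotically normal. Croux et al. (2010) studied a related $k$-step form of Tyler's estimator.

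In growing dimension, Dümbgen (1998) found a linear expansion of Tyler's functional and deduced the rate $\sqrt{p/n}$ for the fully iterated sign estimator when $p/n\to0$. For Tyler's estimator with known center, Lau and Ramachandran (2025), improving on Franks and Moitra (2020), obtained this rate for $n\ge Cp$. They also showed that $O(|\log\det\Sigma|+p+\log(1/\delta))$ steps give accuracy $\delta$. For $p$ proportional to $n$, Couillet et al. (2015), Zhang et al. (2016) and Romanov et al. (2023) approximated M-estimators by weighted sample covariance matrices. None of these results covers the rank estimator, whose estimating equation involves triples of observations and has no known convex objective function.

In this paper the limit theorem of Taskinen et al. (2010) is extended to inconsistent starting values, to growing or infinite $k$, and to dimensions up to a small multiple of $n$. We also show that our conditions on $k$ (for fixed $p$) and on $p$ (for the classical variance) cannot be weakened. Along the way, the convergence of the rank iteration is proved under model (1), with high probability.

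Section 2 recalls the estimators, and Section 3 treats their convergence. The limiting distributions are given in Section 4 and the number of steps needed in Section 5. Section 6 contains some closing remarks. The proofs are collected in the Appendix.

## 2. The k-step sign and rank estimators

Let $S(x)=x/\|x\|$, with $S(0)=0$, be the spatial sign.

**Definition 1.** Let $\hat V_0$ be any positive definite matrix, possibly depending on the data. Given $V=\hat V_{k-1}$, put $S_{ij}=S(V^{-1/2}(x_i-x_j))$ and $R_i=\mathrm{ave}_jS_{ij}$. The $k$-step sign and rank estimates are, respectively,
$$\hat V_k=\big\langle V^{1/2}\,\mathrm{ave}\{S_{ij}S_{ij}^T\}\,V^{1/2}\big\rangle\quad\text{and}\quad\hat V_k=\big\langle V^{1/2}\,\mathrm{ave}\{R_iR_i^T\}\,V^{1/2}\big\rangle .$$

The fixed points of these steps are the estimates of Dümbgen and of Oja and Randles. We denote the fixed point by $\hat V_\infty$, and define it arbitrarily if it does not exist or is not unique. Every result below holds for both signs and ranks.

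Errors are measured through
$$W_k=\langle\Sigma^{-1/2}\hat V_k\Sigma^{-1/2}\rangle,\qquad 0\le k\le\infty .$$
By affine equivariance, $W_k$ is the $k$-step estimate computed from $z_1,\dots,z_n$ with starting value $W_0$.

We next recall the influence functions of the fixed points. Write $u_{ij}=S(z_i-z_j)$. For signs, put $m=1$ and $J(z)=2E[u_{12}u_{12}^T\mid z_1=z]$. For ranks, put $m=E[u_{12}^Tu_{13}]$ and
$$J(z)=E[u_{12}u_{13}^T+u_{21}u_{23}^T+u_{23}u_{21}^T\mid z_1=z].$$
By orthogonal invariance, the equation
$$(p+2)m^{-1}J(ru)^\circ=\alpha(r)(uu^T-I/p)\tag{2}$$
defines a function $\alpha$. It is the weight function in Theorems 2 and 3 of Taskinen et al. (2010) at $k=\infty$. Finally, let
$$L_n=\mathrm{ave}\{\alpha(r_i)(u_iu_i^T-I/p)\},\qquad \tau=\frac{E[\alpha^2(r)]}{p(p+2)},\qquad c_p=\frac2{p+2}.$$

## 3. Convergence of the iterations

**Theorem 1.** *There are absolute constants $\gamma_0,C_0>0$ such that the following holds under (1). Let $p\le t\le\gamma_0n$ and put*
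$$\rho=c_p+C_0\sqrt{t/n}\le\frac34,\qquad k_0(M)=\frac{4\log M}{\log(n/t)}+\log_2\log(eM).$$
*With probability at least $1-e^{-t}$, the iteration has exactly one fixed point, $\|W_\infty-I\|\le C_0\sqrt{t/n}$, and*
$$\|W_k-W_\infty\|\le C_0\,\rho^{\,k-k_0(\kappa(W_0))}$$
*simultaneously for all starting values and all $k\ge k_0(\kappa(W_0))$.*

With $t=\gamma_0n$, the rank iteration thus converges from every start, outside an event of probability at most $e^{-\gamma_0n}$. The required sample size has the optimal order, because the iterates are singular when $n\le p$.

## 4. Asymptotic distributions

From now on, $B$ is any nonrandom symmetric matrix with $\mathrm{Tr}(B)=0$ and $\|B\|_F=1$. For example, $\mathrm{Tr}(BW_k)$ may be $\sqrt2$ times an off-diagonal element of $W_k$. We compare distributions by
$$\mathrm{dist}(X,Y)=\sup|E\phi(X)-E\phi(Y)|,$$
where $\phi$ runs over the 1-Lipschitz functions with values in $[0,1]$. The main result is the following.

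**Theorem 2.** *There is an absolute constant $\gamma_1>0$ such that the following holds under (1) for $p\le\gamma_1n$. Define $\rho$ and $k_0$ with $t=p+\log n$.*

*(a) For any initial estimator, any $M\ge1$ and any $k_0(M)\le k\le\infty$,*
$$\mathrm{dist}\big(\sqrt n\,\mathrm{Tr}(BW_k),N(0,2\tau)\big)\le C\sqrt{p/n}+\Delta_k(M),$$
*where $\Delta_k(M)=C_0\sqrt{np}\,\rho^{k-k_0(M)}+P(\kappa(W_0)>M)$.*

*(b) If $\hat V_0$ is independent of the sample, then $P(\kappa(W_1)>n^7)\le3/n$. If in addition $k\ge C\log n$, then*
$$\mathrm{dist}\big(\sqrt n\,\mathrm{Tr}(BW_k),N(0,2\tau)\big)\le C\sqrt{p/n}.$$

Part (b) applies to $\hat V_0=I$, however ill-conditioned $\Sigma$ is. A good initial estimator allows any number of steps.

**Corollary 1.** *Let $p/n\to0$, with $\mu,\Sigma,g,B$ and $k\ge1$ allowed to depend on $n$. If $\hat V_0$ is affine equivariant and $\|W_0-I\|=O_P(\sqrt{p/n})$, then*
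$$\sqrt n\,\mathrm{Tr}(BW_k)=\sqrt n\,\mathrm{Tr}\big[B\{c_p^kW_0+(1-c_p^k)L_n\}\big]+O_P(\sqrt{p/n}).$$
*If also $p\to\infty$, the distance of the left side from $N(0,2\tau)$ tends to zero, even for $k=1$.*

Suppose that $p$, $g$ and $k$ are fixed and that $W_0$ has a linear expansion with weight function $\alpha_0$. Corollary 1 then gives the weight $c_p^k\alpha_0+(1-c_p^k)\alpha$, and hence Theorem 4 of Taskinen et al. (2010).

The variance changes when $\gamma=p/n$ does not vanish. Let $r'$ be an independent copy of $r$. For measurable $a:(0,\infty)\to[1/2,1]$, put
$$\sigma_a(r,r')=\Big(\frac{r^2a(r)}{r^2a(r)+r'^2a(r')}\Big)^{1/2},\qquad f_a(r)=\begin{cases}E[\sigma_a^2(r,r')\mid r]&\text{for signs,}\\ (E[\sigma_a(r,r')\mid r])^2&\text{for ranks,}\end{cases}$$
and $h_a=f_a/E[f_a(r)]$. The constant $\gamma_1$ is taken small enough for the next theorem as well.

**Theorem 3.** *For $\gamma=p/n\le\gamma_1$, the equation $a=1-\gamma h_a$ has a unique solution with values in $[1/2,1]$. Put*
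$$\omega=h_a/a,\qquad \tau^*=E[\omega^2(r)]/(E[\omega(r)])^2 .$$
*Let $p\to\infty$ with $p\le\gamma_1n$, and let $\mu,\Sigma,g,B,k$ and $M$ depend on $n$. Assume either the conditions of Theorem 2(a) with $\Delta_k(M)\to0$, or those of Theorem 2(b). Then*
$$\mathrm{dist}\big(\sqrt n\,\mathrm{Tr}(BW_k),N(0,2\tau^*)\big)\to0 .$$

**Corollary 2.** *For every $\gamma\in(0,\gamma_1)$ there are densities (1) with $p/n\to\gamma$ and $\lim\tau^*>\lim\tau$.*

The condition $p/n\to0$, under which Theorem 2 gives the classical variance for all radial distributions, therefore cannot be replaced by $p\le\gamma n$ for any $\gamma>0$.

## 5. The number of steps

For a fixed distribution, the effect of a wrong start can be described exactly. Write $C_{p,p}=I_{p^2}+K_{p,p}-(2/p)\,\mathrm{vec}(I)\mathrm{vec}^T(I)$, where $K_{p,p}$ is the commutation matrix.

**Theorem 4.** *Fix $p$ and $g$. Assume that $W_0\to W_*$ in probability, where $W_*\ne I$ is nonrandom and positive definite. There is a nonzero matrix $\Psi$, determined by $W_*$, $g$ and the type of the estimator, with the following property. If $k=k_n$ and $\sqrt n\,c_p^k\to b<\infty$, then*
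$$\sqrt n\,\mathrm{vec}(W_k-I)\to_d N\big(b\,\mathrm{vec}(\Psi),\ \tau C_{p,p}\big).$$
*If $\sqrt n\,c_p^k\to\infty$, then $\sqrt n\|W_k-I\|\to\infty$ in probability. In particular, the limit is $N(0,\tau C_{p,p})$ if and only if*
$$k-\frac{\log n}{2\log(1+p/2)}\to\infty .$$

The threshold is the same for signs and ranks, for all radial distributions and for all $W_*\ne I$. It also shows that the order $\log n$ in Theorem 2(b) cannot be reduced.

## 6. Conclusions

Under an elliptical density and with $n\ge Cp$, neither estimator needs a preliminary estimate. One may start at the identity matrix and take $C\log n$ steps. The classical variance formula remains valid while $p/n\to0$, and $\tau^*$ replaces it for small positive ratios.

The absolute constants have not been evaluated, and ratios $p/n$ above $\gamma_1$ are not covered by Theorems 2 and 3. Theorem 1 concerns samples from (1). It does not assert convergence for every data set.

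## Appendix: Proofs of the results

We work with $z_1,\dots,z_n$, of which almost surely no three are collinear. Throughout, $Q=V^{-1}$, $\|d\|_Q=(d^TQd)^{1/2}$ and $y_{ij}=(z_i-z_j)/\|z_i-z_j\|_Q$. The matrix $H$ is always symmetric. For the triangle $z_1,z_2,z_3$ and $\epsilon\in[0,1]$, define
$$K^S(Q)=\frac13\sum_{i<j}y_{ij}y_{ij}^T,\qquad K^R(Q)=\frac16\sum_{i,j,l\text{ distinct}}y_{ij}y_{il}^T,\qquad K=\epsilon K^S+(1-\epsilon)K^R.$$
Let $m=E\,\mathrm{Tr}K(I)$, which agrees with Section 2 for $\epsilon=1$ and $\epsilon=0$. Let $\hat T(V)$ be $p/m$ times the average of $K(Q)$ over all triangles of the sample. Put $T=E\hat T$, $\hat G=\langle\hat T\rangle$ and $G=\langle T\rangle$.

Since $V^{1/2}S(V^{-1/2}d)=d/\|d\|_Q$, we have $W_k=\hat G(W_{k-1})$, with $\epsilon=1$ for signs and $\epsilon=1/(n-1)$ for ranks. We may also write
$$\hat T(V)=\frac pm\,\mathrm{ave}\{\psi_Q\,vv'^T\},\qquad\psi_Q=(v^TQv\cdot v'^TQv')^{-1/2}.\tag{3}$$
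Here $(v,v')$ runs over the pairs $(u_{ij},u_{ij})$ with total weight $\epsilon$, and over the pairs $(u_{ij},u_{il})$, $j\ne l$, with total weight $1-\epsilon$.

Each of $v,v'$ is uniform on the sphere. For a unit vector $w$, let $\xi_w=p(w^Tv)^2$. We use the standard facts
$$E\xi_w^2\le3,\qquad Ee^{\xi_w/4}\le\sqrt2,\qquad P(\xi_w\le s)\le\sqrt s,$$
$$E[(v^THv)vv^T]=\frac{2H+\mathrm{Tr}(H)I}{p(p+2)},\qquad E(v^TH^\circ v)^4\le\frac{C\|H^\circ\|_F^4}{p^4}.\tag{4}$$

The first lemma concerns a single triangle.

**Lemma 1.** *Let a nondegenerate triangle have edges with $d_1+d_2+d_3=0$, and put $\ell_j=\|d_j\|_Q$.*

*(a) $K(Q)=\frac16\sum_j\beta_jd_jd_j^T/\ell_j^2$, where $0\le\beta_j\le2$ and $\max_j\beta_j\ge1$. In particular, $1/6\le m\le1$.*

*(b) In the plane, let $Q=\mathrm{diag}(q_1,q_2)$ with $1\le q_1,q_2\le M$. Let $\theta$ be the smallest absolute coordinate of the vectors $S(d_j)$. Then $\partial K_{ii}/\partial q_l\le-\theta^4/(3M^2)$ for $i,l\in\{1,2\}$.*

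*(c) The derivative of $\mathrm{Tr}[HK(Q+sH)]$ at $s=0$ is negative, unless $d_j^THd_j=0$ for all $j$.*

PROOF. All claims are immediate for $K^S$, so we consider $K^R$.

(a) Insert $-(d_1d_2^T+d_2d_1^T)=d_1d_1^T+d_2d_2^T-d_3d_3^T$ and its permutations in $6K^R=-\sum_{i\ne j}d_id_j^T/(\ell_i\ell_j)$. This gives
$$\beta_1=\frac{\ell_1(\ell_2+\ell_3-\ell_1)}{\ell_2\ell_3}=1-\frac{(\ell_1-\ell_2)(\ell_1-\ell_3)}{\ell_2\ell_3}.$$
The last fraction lies in $[-1,1]$ by the triangle inequality. It is nonpositive if $\ell_1$ is the median length.

(b) Take $i=1$ and put $s_j=\sqrt{q_1}|d_{j1}|/\ell_j\in[0,1]$. Label the edges so that $|d_{31}|=|d_{11}|+|d_{21}|$ and $s_1\le s_2$. Since $\ell_3\le\ell_1+\ell_2$, we have $s_3\ge s_1$. Differentiating $K^R_{11}=(s_1s_3+s_2s_3-s_1s_2)/(3q_1)$ gives
$$-6q_1q_l\,\partial K^R_{11}/\partial q_l=F_l(s_1,s_3)+F_l(s_2,s_3)-F_l(s_1,s_2),$$
where $F_1(x,y)=xy(x^2+y^2)$ and $F_2(x,y)=xy(2-x^2-y^2)$.

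For $l=1$, the right side is at least $2s_1^4$. For $l=2$, it equals
$$s_1(1-s_1^2)(s_3-s_2)+s_2(1-s_2^2)(s_3-s_1)+s_3(1-s_3^2)(s_1+s_2).$$
If $s_3\ge s_2$, this is at least $2s_1^2(1-s_3^2)$. On $s_1\le s_3\le s_2$, it is concave in $s_3$, with endpoint values $2s_j^2(1-s_j^2)$, $j=1,2$. The claim follows because $s_j^2\ge q_1\theta^2/M$ and $1-s_j^2\ge q_2\theta^2/M$.

(c) Label and scale the triangle so that $\ell_1=a\le\ell_2=b\le\ell_3=1$. Put $H_j=d_j^THd_j$ and $x_j=H_j/\ell_j$. We have $6\,\mathrm{Tr}(HK^R)=\sum_{i<j}(H_i+H_j-H_l)/(\ell_i\ell_j)$, with $l$ the remaining index. Hence $-12ab$ times the derivative equals
$$(1+b)x_1^2+(1+a)x_2^2+(a+b)x_3^2+t_1x_1(bx_2-x_3)+ax_1(t_2x_2+t_3x_3)-(t_2+bt_3)x_2x_3,$$
where $t_1=(1-b)/a$, $t_2=(1-a)/b$ and $t_3=b-a$ lie in $[0,1]$. This is positive if $x_2=x_3=0\ne x_1$.

In general, the fourth term is at least $-x_1^2-(bx_2-x_3)^2/4$, and the fifth is at least $-ax_1^2-a(x_2^2+x_3^2)/2$. The whole expression is therefore at least
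$$(1+a/2-b^2/4)x_2^2+(b+a/2-1/4)x_3^2-(1+b/2)|x_2x_3|.$$
This is positive for $(x_2,x_3)\ne0$, since $a>1-b$ gives
$$4(1+a/2-b^2/4)(b+a/2-1/4)-(1+b/2)^2>\tfrac12(1-b)(1+4b+b^2)\ge0.\qquad\square$$

The second lemma describes the population map. The linearization in part (a) is that of Taskinen et al. (2010).

**Lemma 2.** *(a) $T(I)=I$, and $DT(I)H=c_pH$ for traceless $H$.*

*(b) If $I\preceq Q\preceq MI$, then $I/M\preceq T(V)\preceq I$ and $\log\kappa(T(V))\le\vartheta_M\log\kappa(V)$.*

*(c) If $\kappa(V)\le M$, then $\|G(V)-I\|\le C_M/p$.*

*(d) $G(V)=I$ only if $\langle V\rangle=I$.*

*The constants $\vartheta_M<1$ and $C_M$ depend only on $M$.*

PROOF. (a) Orthogonal invariance gives $E[v'\mid v]=mv$ and $E[v\mid v']=mv'$. The derivative of $\psi_Q$ at $V=I$ in the direction $H$ is $(v^THv+v'^THv')/2$. Now use (3) and (4).

(b) By homogeneity, assume that the extreme eigenvalues of $Q$ are $1$ and $\kappa\le M$. The plane spanned by the edges is uniformly distributed and independent of the edge lengths. Let $\Pi$ be the projection onto it.

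Condition on the plane and the lengths. In the plane, choose an orthonormal basis in which the form $Q$ is $\mathrm{diag}(q_1,q_2)$, so that $q_1,q_2\in[1,\kappa]$. The conditional mean $\bar K$ of $K(Q)$ is an average over $O(2)$. By reflection it is diagonal.

Each edge direction is uniform on the circle, so the conditional mean of $\theta^4$ is at least $c$. Integrate Lemma 1(b) from $(1,1)$ and from $(\kappa,\kappa)$. With $\zeta=c/M^2$, $c\le1$, and $m_0=\mathrm{Tr}K(I)$, we get
$$\Big\{\frac{m_0}{2\kappa}+\zeta\,\mathrm{Tr}[(\kappa I-Q)\Pi]\Big\}\Pi\preceq\bar K\preceq\Big\{\frac{m_0}2-\zeta\,\mathrm{Tr}[(Q-I)\Pi]\Big\}\Pi .$$
Here $E\Pi=2I/p$. For $A\succeq0$ and an edge direction $v$, we have $\mathrm{Tr}(A\Pi)\Pi\succeq(v^TAv)vv^T$. Put $x=\mathrm{Tr}(Q-I)/p\in[0,\kappa-1]$. Taking expectations and using (4) gives
$$\{1/\kappa+\zeta(\kappa-1-x)/2\}I\preceq T(V)\preceq(1-\zeta x/2)I.$$
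Consequently $\log\kappa(T(V))\le\log\kappa-\zeta(\kappa-1)/4\le(1-\zeta/4)\log\kappa$.

(c) Scale so that $\mathrm{Tr}(Q)=p$, and put $H=I-Q$. The error of the linear Taylor approximation to $\psi_Q$ is at most $C_M\{(v^THv)^2+(v'^THv')^2\}$. By (4) and the Cauchy–Schwarz inequality,
$$\|T(V)-I-c_pH\|\le C_M\|H\|_F^2/p^2\le C_M/p.$$
As $T(V)\succeq I/M$, the claim follows.

(d) Let $\mathrm{Tr}(Q)=p$ and $H=Q-I\ne0$. Almost surely $d_1^THd_1\ne0$. Integrating Lemma 1(c) from $I$ to $Q$ gives $\mathrm{Tr}[HT(V)]<\mathrm{Tr}[HT(I)]=0$. So $T(V)$ is not a multiple of $I$. $\square$

**Lemma 3.** *Let $M\ge1$, $n\ge3$, $p\le t\le n$ and $\eta=\sqrt{t/n}$. With probability at least $1-e^{-t}$, the following hold for every $\epsilon$.*

*(a) $\|\hat T(V)-T(V)\|\le CM\eta$ whenever $I\preceq Q\preceq MI$.*

*(b) $\|D\hat T(I)H-c_pH\|\le C\eta\|H\|$ for all traceless $H$.*

*(c) $\|p\,\mathrm{ave}\{vv^T\}\|\le1+C\eta$, and $\|p\,\mathrm{ave}\{vv^T1(\xi_w\le s)\}\|\le2\sqrt s+C\eta$ for all unit $w$ and all $s\ge0$.*

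PROOF. The matrix $E[pvv^T1(\xi_w\le s)]$ has trace at most $p\sqrt s$. Its eigenvalue along $w$ is at most $\sqrt s$, because $\xi_w$ and the indicator are negatively correlated. Its other eigenvalues are equal, so its norm is at most $2\sqrt s$. It remains to bound deviations from expectations.

The sphere has a $1/4$-net with at most $9^p$ points, and $\|A\|\le2\max|w_0^TAw_0|$ over this net for symmetric $A$ (Vershynin, 2018, Chapter 4). Fix $w_0$ in the net and one of the two types of pairs. Put $\xi=p(w_0^Tv)(w_0^Tv')$, so that $E\xi^2\le3$ and $Ee^{|\xi|/4}\le\sqrt2$. We must bound
$$Z=\sup_\psi|\mathrm{ave}\{\xi\psi\}-E\xi\psi|$$
for three classes with $|\psi|\le1$:

- the functions $\psi_Q$ with $I\preceq Q\preceq MI$;
- the functions $(v^THv+v'^THv')/2$ with $\|H\|\le1$;
- the indicators $1(\xi_w\le s)$, which include the constant $1$.

Let $Z'$ be the same supremum for an average over $N=\lfloor n/3\rfloor$ independent triangles. A U-statistic is a mean of such averages (Hoeffding, 1963), so Jensen's inequality gives $Ee^{\lambda Z}\le Ee^{\lambda Z'}$ for $\lambda\ge0$. The $j$th Doob martingale difference of $Z'$ is at most $(|\xi_j|+1)/N$ in absolute value. Therefore $Ee^{\lambda(Z'-EZ')}\le e^{C\lambda^2/N}$ for $0\le\lambda\le N/8$, and
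$$P(Z>EZ'+x)\le\exp\{-cn\min(x,x^2)\}.\tag{5}$$

We next bound $EZ'$. For the first class, symmetrize with independent standard normal multipliers $g_j$. The function $\psi_Q$ is 1-Lipschitz in $(v^TQv,v'^TQv')$. By the Sudakov–Fernique inequality, a centered Gaussian process with smaller increments has a smaller expected supremum. With further independent multipliers $g_j'$, this gives
$$E\sup_Q\sum_jg_j\xi_j\psi_{Q,j}\le M\sqrt p\;E\Big\|\sum_j\xi_j(g_jv_jv_j^T+g_j'v_j'v_j'^T)\Big\|_F\le M\sqrt{6pN}.$$
Absolute values cost a factor 2 and one term of order $\sqrt N$. Thus $EZ'\le CM\sqrt{p/n}$. The second class is treated in the same way, with $M=1$.

The third class consists of intersections of two half-spaces, so its VC dimension is at most $Cp$. The $L_2$ covering numbers of the products $\xi\psi$, at radius $x$ times the norm of $\xi$, are therefore at most $(C/x)^{Cp}$ under every probability measure. The uniform entropy inequality gives $EZ'\le C\sqrt{p/n}$ (van der Vaart and Wellner, 1996, Theorems 2.6.4 and 2.14.1).

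Finally, take $x=C\eta$ in (5) and sum over the net, the classes and the types. $\square$

PROOF OF THEOREM 1. We work on the event of Lemma 3, with $M$ equal to an absolute constant $M_0$ chosen in Step 1. That step uses only Lemma 3(c), whose constant does not depend on $M$. The constant $\gamma_0$ is chosen last, so $\eta$ may be assumed small. In particular, $\|p\,\mathrm{ave}\{vv^T\}\|\le2$.

*Step 1: distant starting values.* Scale $V$ so that $\mathrm{Tr}(Q)=p$. Write $Q=\sum q_jw_jw_j^T$ and $\kappa=\kappa(V)$. For $\lambda>0$, Jensen's inequality gives
$$\frac1{\lambda+v^TQv}\le\sum_j\frac{q_j}p\,\frac1{\lambda+\xi_{w_j}}=\sum_j\frac{q_j}p\int_0^\infty\frac{1(\xi_{w_j}\le s)}{(\lambda+s)^2}\,ds.\tag{6}$$
By Lemma 1(a), $\hat T(V)\preceq6p\,\mathrm{ave}\{vv^T/v^TQv\}$. Take $\lambda=1/\kappa$, so that $\lambda\le v^TQv$. Then Lemma 3(c) yields
$$\|\hat T(V)\|\le12\int_0^\infty\frac{2\sqrt s+C\eta}{(\lambda+s)^2}\,ds\le C(\sqrt\kappa+\eta\kappa).$$

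The lower bound is a small-ball argument in the manner of Koltchinskii and Mendelson (2015). Fix a unit vector $w$. Since $\mathrm{ave}\{v^TQv\}\le2$, at most $1/12$ of the edges have $v^TQv>24$. Taking traces in Lemma 3(c) shows that at most $1/12$ have $\xi_w\le48^{-2}$. At least half of the triangles therefore contain no edge of either kind. For these, Lemma 1(a) gives $p\,w^TK(Q)w\ge c$. Hence
$$\hat T(V)\succeq cI\quad\text{whenever }\mathrm{Tr}(Q)=p.\tag{7}$$

With $\kappa_k=\kappa(W_k)$, we have shown that
$$\kappa_{k+1}\le C_1\max(\sqrt{\kappa_k},\eta\kappa_k)$$
for an absolute $C_1\ge1$. Put $M_0=e^2C_1^2$ and assume $C_1\le\eta^{-1/2}$.

While $\kappa_k>\eta^{-2}$, each step multiplies $\kappa_k$ by at most $(t/n)^{1/4}$. There are at most $4\log\kappa_0/\log(n/t)$ such steps. Afterwards $\kappa_k$ stays at most $\eta^{-2}$, and $\log(\kappa_{k+1}/C_1^2)\le\frac12\log(\kappa_k/C_1^2)$. After $\lfloor\log_2\log(e\kappa_0)\rfloor$ further steps, this logarithm is at most 2. So there is an integer $k_1\le k_0(\kappa_0)$ with $\kappa_k\le M_0$ for all $k\ge k_1$.

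*Step 2: bounded condition numbers.* For $k\ge k_1$, Lemmas 2(b), 2(c) and 3(a) give
$$\log\kappa_{k+1}\le\vartheta_{M_0}\log\kappa_k+C\eta,\qquad\|W_{k+1}-I\|\le C(c_p+\eta).\tag{8}$$

*Step 3: local contraction.* As in Dümbgen (1998) and Lau and Ramachandran (2025), the local analysis is done in the spectral norm. For weights $|\beta|\le1$, the Cauchy–Schwarz inequality gives $\|p\,\mathrm{ave}\{\beta vv'^T\}\|\le2$. On $\|V-I\|\le1/2$, the first two derivatives of $V\mapsto\psi_Q$ are bounded by absolute constants. By (3), so are those of $\hat T$.

The derivative of $\langle\cdot\rangle$ at $X$ near $I$ maps $Y$ to $Y^\circ+O(\|X-I\|\|Y\|)$. Lemma 3 thus gives, for traceless $H$ and $V$ near $I$,
$$\hat G(I)-I=\hat T(I)^\circ+O(\eta^2),\qquad\|D\hat G(V)H-c_pH\|\le C(\eta+\|V-I\|)\|H\|,\tag{9}$$
with $\|\hat T(I)^\circ\|\le C\eta$.

Since $c_p\le1/2$, there is an absolute $\delta_*>0$ such that $\hat G$ is a $3/4$-contraction of
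$$\mathcal B=\{V:\mathrm{Tr}(V)=p,\ \|V-I\|\le\delta_*\}$$
into itself. Its fixed point satisfies $\|W_\infty-I\|\le4\|\hat G(I)-I\|\le C\eta$.

By (8) and $\|W_k-I\|\le\kappa_k-1$, there is an absolute integer $j_0\ge1$ with $W_{k_1+j_0}\in\mathcal B$. Every sequence of iterates therefore converges to $W_\infty$, and there is no other fixed point.

*Step 4: the rate.* Put $\delta_k=\|W_k-W_\infty\|$. For $W_k\in\mathcal B$, (9) implies
$$\|W_{k+1}-W_\infty-c_p(W_k-W_\infty)\|\le C_2(\eta+\delta_k)\delta_k,\tag{10}$$
with $C_2\ge1$. Let $\rho=c_p+C_2\eta$, so that $\delta_{k+1}\le\rho\delta_k(1+C_2\delta_k/\rho)$.

Suppose that $j\ge k_1+1$ and $W_j\in\mathcal B$. By (8), $\sum_{k\ge j}\delta_k\le4\delta_j\le C\rho$. Hence $\delta_k\le C\rho^{k-j+1}$ for $k\ge j$.

If $\rho$ is below a small absolute constant, (8) permits $j=k_1+1$. Otherwise take $j=k_1+j_0$ and absorb $\rho^{-j_0}$ into $C$. As $\delta_k\le C$ for all $k\ge k_1$, both cases give $\delta_k\le C\rho^{k-k_1}$ for $k\ge k_1$. Taking $C_0$ large and then $\gamma_0$ small completes the proof. $\square$

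PROOF OF THEOREM 2. Choose $\gamma_1$ so small that $2\le p\le\gamma_1n$ implies $p+\log n\le\gamma_0n$.

(a) Put $\Gamma_1=W_\infty-I-\hat T(I)^\circ/(1-c_p)$. Apply (9) to $W_\infty=\hat G(W_\infty)$. For each $t\in[p,\gamma_0n]$, this gives $\|\Gamma_1\|\le Ct/n$ with probability at least $1-e^{-t}$.

Let $\Omega$ be the event that the fixed point is unique and $\|\Gamma_1\|\le C\gamma_0$. It is invariant under orthogonal transformations of the sample, and $P(\Omega^c)\le e^{-\gamma_0n}$. Integrating over $t$ gives $E[\|\Gamma_1\|1_\Omega]\le Cp/n$.

The matrix $\hat T(I)^\circ$ is a centered U-statistic whose kernel has Frobenius norm at most $6p$. In the rank case, replacing $\epsilon$ by $0$ changes it by at most $Cp/n$ in that norm. By (2), its Hoeffding projection is then $(1-c_p)L_n$. The degenerate terms have expected squared Frobenius norm at most $Cp^2/n^2$. Thus $\Gamma=(W_\infty-I-L_n)1_\Omega$ satisfies
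$$E\|\Gamma\|_F\le Cp^{3/2}/n.$$

The matrix $\Gamma$ is symmetric and traceless, and its law is invariant under orthogonal conjugation. This action is irreducible on the space of such matrices, whose dimension is $(p-1)(p+2)/2\ge p^2/2$. Hence
$$E\big[\mathrm{Tr}(B\Gamma)^2\,\big|\,\|\Gamma\|_F\big]\le2\|\Gamma\|_F^2/p^2.\tag{11}$$
It follows that
$$E\big|\sqrt n\,\mathrm{Tr}[B(W_\infty-L_n)]1_\Omega\big|\le C\sqrt{p/n}.\tag{12}$$

Next, $\sqrt n\,\mathrm{Tr}(BL_n)$ is a normalized sum of independent copies of $Y=\alpha(r)u^TBu$. By (4) and $|\alpha|\le Cp$, we have $EY=0$, $EY^2=2\tau$ and $E|Y|^3\le C\tau$. The Wasserstein distance of such a sum from $N(0,EY^2)$ is at most $E|Y|^3/(\sqrt n\,EY^2)$ (Goldstein, 2010). This is at most $C/\sqrt n$, and the case $\tau=0$ is trivial.

Finally, $|\sqrt n\,\mathrm{Tr}[B(W_k-W_\infty)]|\le\sqrt{np}\,\delta_k$. Theorem 1 with $t=p+\log n$ completes (a).

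(b) Condition on $V=W_0$, scaled so that $\mathrm{Tr}(Q)=p$. By (6),
$$P(v^TQv\le\lambda)\le2\lambda\int_0^\infty\frac{\sqrt s}{(\lambda+s)^2}\,ds=\pi\sqrt\lambda .$$
With probability at least $1-2/n$, every edge therefore has $v^TQv>n^{-6}$. If the event used in Theorem 1 also occurs, then $\hat T(V)\preceq12n^6I$. Now (7) gives $\kappa(W_1)\le Cn^6\le n^7$, as $n\ge2/\gamma_1$.

Apply (a) with $W_1$ as the start and $M=n^7$. The claim follows from $k_0(n^7)\le C\log n$ and $\rho\le3/4$. $\square$

PROOF OF COROLLARY 1. Take $t=Ap$ with $A$ a large constant. With probability arbitrarily close to one for large $n$, we have $W_0\in\mathcal B$ and $\delta_k\le C\eta$ for all $k$. Summing (10) gives
$$\|W_k-W_\infty-c_p^k(W_0-W_\infty)\|=O_P(p/n).$$
On $\Omega$, the matrix on the left is traceless and has a conjugation-invariant law, so (11) applies to it. Together with (12), this proves the expansion.

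By (11) again, $\sqrt n\,\mathrm{Tr}(BW_0)=O_P(1)$. Since $\tau\le C$ and $c_p^k\to0$ as $p\to\infty$, the last assertion follows. $\square$

PROOF OF THEOREM 3. By symmetry $E\sigma_a^2=1/2$, so $Ef_a\ge1/4$ and $0\le h_a\le4$. The map $a\mapsto h_a$ is $C$-Lipschitz in the supremum norm. For small $\gamma$, the map $a\mapsto1-\gamma h_a$ is therefore a contraction of the set of functions with values in $[1/2,1]$. This gives the unique solution, with $0\le\omega\le8$ and $1\le E\omega\le2$.

Let $h_1$ correspond to $a\equiv1$. As $p\to\infty$, the products $u_i^Tu_j$, $i\ne j$, tend to zero in probability, and they are independent of the radii. Hence, uniformly in the radii,
$$u_1^Tu_{12}=\sigma_1(r_1,r_2)+o_P(1),\qquad u_1^Tu_{23}=o_P(1),$$
$$u_{12}^Tu_{13}=\sigma_1(r_1,r_2)\sigma_1(r_1,r_3)+o_P(1).$$
Evaluating the quadratic forms in (2) at $u$ gives $\sup_r|\alpha(r)/p-h_1(r)|\to0$. Thus
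$$\tau-Eh_1^2\to0.\tag{13}$$

If $\gamma\to0$, then $\tau^*-\tau\to0$ and Theorem 2 applies. By passing to subsequences, we may therefore assume that $\gamma$ is bounded away from zero. By the proof of Theorem 2, it suffices to treat $k=\infty$.

Following the approach of Couillet et al. (2015), we compare $W_\infty$ with a weighted covariance matrix. Put $\omega_i=\omega(r_i)$, $a_i=a(r_i)$ and $X=\gamma\sum_i\omega_iu_iu_i^T$. Let $U$ have rows $u_i^T$. Bernstein's inequality on a net gives
$$\|X-(E\omega)I\|\le C\sqrt\gamma,\qquad\gamma\|U\|^2\le2,$$
with probability tending to one. We work on this event and on that used in Theorem 1 with $t=p$. Then $I/2\preceq X\preceq3I$, and both $\langle X\rangle$ and $W_\infty$ are within $C\sqrt\gamma$ of $I$.

*Step 1: contraction in the Frobenius norm.* We have $p\,\mathrm{ave}(v^TAv')^2\le2\|A\|_F^2$ for every matrix $A$. By duality, for any weights $\beta$,
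$$\|p\,\mathrm{ave}\{\beta vv'^T\}\|_F^2\le2p\,\mathrm{ave}\{\beta^2\}.\tag{14}$$
The map $H\mapsto(p\,\mathrm{ave}\{(v^THv)vv^T\})^\circ$ is self-adjoint on traceless matrices. By Lemma 3(b) with $\epsilon=1$, its eigenvalues are at most $c_p+C\sqrt\gamma$. So $p\,\mathrm{ave}(v^THv)^2\le(c_p+C\sqrt\gamma)\|H\|_F^2$.

For $\|V-I\|\le C\sqrt\gamma$, we have $\|QHQ-H\|_F\le C\sqrt\gamma\|H\|_F$. Differentiating (3) and using (14), we obtain
$$\|D\hat G(V)H\|_F^2\le Cp\,\mathrm{ave}(v^TQHQv)^2\le C(c_p+\sqrt\gamma)\|H\|_F^2\le\|H\|_F^2/4$$
for large $p$ and small $\gamma_1$. Therefore
$$\|W_\infty-\langle X\rangle\|_F\le2\|\hat G(X)-\langle X\rangle\|_F.\tag{15}$$

*Step 2: quadratic forms.* Now let $Q=X^{-1}$ and $b=\mathrm{Tr}(Q)/p\in[1/3,2]$. The matrix $X_1=X-\gamma\omega_1u_1u_1^T$ is independent of $u_1$, and $X_1\succeq I/4$ with probability tending to one. By (4), $u_1^TX_1^{-1}u_1=b+o_P(1)$. Also $u_1^TX_1^{-1}u_2=o_P(1)$. The Sherman–Morrison formula gives
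$$u_1^TQu_1=\frac b{1+\gamma b\omega_1}+o_P(1),\qquad u_1^TQu_2=o_P(1).$$

By exchangeability and boundedness,
$$1=\frac{\mathrm{Tr}(QX)}p=\mathrm{ave}\Big\{\frac{b\omega_i}{1+\gamma b\omega_i}\Big\}+o_P(1).$$
At $b=1$, this average is $\mathrm{ave}\{h_a(r_i)\}=1+o_P(1)$. Its derivative in $b$ is at least $\mathrm{ave}\{\omega_i\}/4$. Hence $b=1+o_P(1)$ and $u_1^TQu_1=a_1+o_P(1)$.

*Step 3: $X$ is nearly a fixed point.* Put $\tilde y_{ij}=(z_i-z_j)/(r_i^2a_i+r_j^2a_j)^{1/2}$. Both $y_{ij}$ and $\tilde y_{ij}$ are bounded multiples of $u_{ij}$, and by Step 2 the multipliers differ by $o_P(1)$. By exchangeability and (14), replacing $y_{ij}$ by $\tilde y_{ij}$ changes $m\hat T(X)$ by $o_P(\sqrt p)$ in the Frobenius norm.

The $i$th diagonal coefficient in the expansion of the resulting matrix in the $u_iu_j^T$ is found as follows. The vector $\tilde y_{ij}$ has coefficient $\sigma_a(r_i,r_j)/\sqrt{a_i}$ on $u_i$ and a bounded coefficient on $u_j$. The resulting matrix is thus $\gamma U^T(\Theta+A)U$, where $\Theta$ is diagonal with
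$$\Theta_{ii}=\frac2{a_i}\,\mathrm{ave}_{j\ne i}\,\sigma_a^2(r_i,r_j)\quad\text{(signs)},\qquad\Theta_{ii}=\frac1{a_i}\{\mathrm{ave}_{j\ne i}\,\sigma_a(r_i,r_j)\}^2\quad\text{(ranks)}.$$
For signs, the entries of $A$ are $O(1/n)$. For ranks, $\Theta+A=(\Theta^{1/2}+A_1)^T(\Theta^{1/2}+A_1)$, where the entries of $A_1$ are $O(1/n)$. In both cases $\|A\|_F\le C$, so $\|\gamma U^TAU\|_F\le C$.

Hoeffding's inequality gives $\max_i|\Theta_{ii}-\lambda\omega_i|=o_P(1)$, with $\lambda=1$ for signs and $\lambda=Ef_a\ge1/4$ for ranks. Thus $\|m\hat T(X)-\lambda X\|_F=o_P(\sqrt p)$. By (15), $\|W_\infty-\langle X\rangle\|_F=o_P(\sqrt p)$.

Applying (11) to this difference gives
$$\sqrt n\,\mathrm{Tr}(BW_\infty)=\frac{\sqrt n\,\mathrm{ave}\{\omega_i\,p\,u_i^TBu_i\}}{\mathrm{ave}\{\omega_i\}}+o_P(1).$$
The summands are independent and centered, with variance $2pE[\omega^2]/(p+2)$ and bounded fourth moments. Lyapunov's theorem completes the proof. $\square$

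PROOF OF COROLLARY 2. Let $\log r$ be centered normal with variance tending to infinity. Then $\sigma_a(r,r')-1(r>r')\to0$ in probability, uniformly in $a$. Both $h_1(r)$ and $h_a(r)$ therefore converge in law to $h=2\upsilon$ for signs and to $h=3\upsilon^2$ for ranks, where $\upsilon$ is uniform on $(0,1)$. By (13), $\tau\to Eh^2$, which is $4/3$ or $9/5$.

Put $\phi=1/(1-\gamma h)$ and $\tilde E[\,\cdot\,]=E[h\,\cdot\,]$. Since $\phi$ is strictly increasing in $h$, Chebyshev's association inequality gives
$$\lim\tau^*=\frac{\tilde E[h\phi^2]}{(\tilde E\phi)^2}\ge\tilde E[h]\,\frac{\tilde E[\phi^2]}{(\tilde E\phi)^2}>Eh^2.\qquad\square$$

PROOF OF THEOREM 4. Let $G$ now be the population map with $\epsilon=1$ for signs and $\epsilon=0$ for ranks. By Lemma 2(b) and (d), the iterates $G^j(W_*)$ converge geometrically to $I$ and never equal $I$.

We use Koenigs' classical linearization at an attracting fixed point. Put $\Psi_j=c_p^{-j}(G^j(W_*)-I)$. Since $G$ is smooth, Lemma 2(a) gives
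$$\|\Psi_{j+1}-\Psi_j\|\le A\|G^j(W_*)-I\|\,\|\Psi_j\|$$
for some finite $A$. The coefficients on the right are summable and no $\Psi_j$ vanishes. Hence $\Psi_j\to\Psi\ne0$.

Take $t=p+\log n$. For each fixed $j$, Lemma 3(a) and continuity in $\epsilon$ give $W_j\to G^j(W_*)$ in probability. So $Y_j=c_p^{-j}(W_j-W_\infty)\to\Psi_j$ in probability.

For large fixed $j$, we have $W_j\in\mathcal B$ with probability tending to one. Then (10) implies, for $k\ge j$,
$$\|Y_k-Y_j\|\le\|Y_j\|\big[\exp\{C_2c_p^{-1}(k\eta+4\delta_j)\}-1\big].$$
Let first $n$ and then $j$ tend to infinity. This shows that
$$W_k-W_\infty=c_p^k\{\Psi+o_P(1)\}\qquad\text{if }k\to\infty,\ k\le n^{1/4}.\tag{16}$$

By (12), (4) and the central limit theorem, $\sqrt n\,\mathrm{vec}(W_\infty-I)\to_dN(0,\tau C_{p,p})$. Together with (16), this proves the assertions when $k\to\infty$ and $k\le n^{1/4}$.

If $k>n^{1/4}$, then $b=0$, and $\sqrt n\,\delta_k\to0$ in probability by Theorem 1. If $k$ is constant, then $\sqrt n\,c_p^k\to\infty$ and $W_k\to G^k(W_*)\ne I$. Every subsequence has a further subsequence of one of these three kinds.

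The final equivalence follows from $\Psi\ne0$ and $1/c_p=1+p/2$. $\square$
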